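# Raster Scans Beat the Lifshitz Law: A Proof for the Planar Ising Model Near Zero Temperature

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove that a raster scan can lower the exponent of the convergence time of stochastic relaxation from 2 to 1. The model is the four-neighbor Ising prior on an L × L window, with white boundary and no data term, at inverse temperature at least ½ log(L log L) + O(1). We modify the Metropolis rule only by refusing cost-neutral changes with probability 1/L. The raster scan then converges from every initial image in O(L log² L) sweeps. In the worst case, at least cL²/log L sweeps are needed by every reversible rule with random selection of pixels, and by the raster-scan Gibbs sampler. A logarithmic annealing schedule that does not depend on L attains the same upper bound and converges almost surely. For the unmodified Metropolis raster scan at zero temperature, with four or eight neighbors, the number of sweeps is at most twice the perimeter of the initial image.**

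## I. Introduction

Stochastic relaxation updates an image one pixel at a time [8], [15]. The user must choose the order of the visits and the probability of accepting a change. Granville, Křivánek and Rasson [10] indexed the acceptance rules for binary images by a symmetric function Q. Working with raster scans and an Ising prior, they recommended taking Q as large as possible. We ask how much can be gained in this way.

With random selection of pixels the gain is small. The Metropolis rule is the best reversible rule in the sense of Peskun [17], and its acceptance probabilities are at most twice those of the Gibbs sampler. With a fixed order even convergence is delicate, because of the *ties*, the changes that leave the cost unaltered. The Metropolis chain may be reducible, and Brügge, Fischer and Igel [2] repair this by accepting ties with probability 1/2.

The standard test problem at low temperature is the disappearance of black regions from an L × L window with white boundary. The Lifshitz law [13] predicts that this takes order L² sweeps. For the random-scan Gibbs sampler at inverse temperature β ≥ C log L, the prediction is a theorem [3], [6]. At fixed low temperature a polynomial bound was obtained recently [7].

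Fixed and random scans take times of the same order in the examples of [5], although they can differ polynomially on specially built models [11]. Polynomial gains are also known for nonreversible chains with a built-in direction of motion, mostly in one dimension [4], [12]. Directed Ising rules that violate detailed balance show ballistic coarsening [9].

Our main contribution is that the plain raster scan, made of reversible single-pixel updates, breaks the Lifshitz law. Suppose that ties are refused with probability δ, where 1/L ≤ δ ≤ 1/2. For four neighbors and β above a threshold of order log L, we prove convergence from every initial image in O(δL² log² L) sweeps (Theorem 3.1). Theorem 4.2 shows that the factor δL² is necessary, up to a logarithm and an additive term L. Thus the last factor 2 in Q is worth a factor of almost L in time. To our knowledge, no such acceleration by a fixed scan has been proved before for this model. Theorem 5.1 treats δ = 0 and includes the eight-neighbor prior used in [10].

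The mechanism has a precedent. Margolus [14] describes how a monotone interface obeys the wave equation in an energy-conserving Ising automaton, and the tuning of δ resembles over-relaxation for Gaussian fields [1]. An arbitrary image, however, has interfaces that collide, split and merge, and for δ < 1/2 the monotonicity used in [3], [6] is lost. We use instead an exact identity valid for all images, in the spirit of the multiplier method for wave equations [16], together with an entropy argument.

All results concern the prior alone, as for an erased window inside a white region. We prove nothing at fixed temperature or in the presence of a data term.

## II. Algorithm

Let Λ = {1, …, L}². An *image* is a map x from ℤ² to {+1, −1} that equals +1 (white) outside Λ. The pixel v = (v₁, v₂) lies in column v₁ and row v₂. Each pixel has h = 4 or h = 8 neighbors, and h = 4 unless stated otherwise.

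The cost, or *perimeter*, H(x) is the number of neighboring pairs with distinct colors. We put

$$\pi_x=e^{-\beta H(x)}/Z(\beta).$$

The white image x\* is the unique maximizer of π. We allow β = ∞, in which case π is concentrated on x\*.

Let k(v) be the number of neighbors whose color differs from that of v. Flipping v gives an image xᵛ and changes the cost by Δ = h − 2k(v). The pixel is a *tie* if Δ = 0. A *reversible rule* flips v with a probability ξ(x, v) such that

$$\xi(x,v)=e^{-\beta\Delta}\,\xi(x^v,v)\ \text{ if }\Delta>0,\qquad \xi(x,v)=\xi(x^v,v)\ \text{ if }\Delta=0. \tag{1}$$

For finite β this means that ξ = Q/πₓ with Q symmetric, which is the form used in [10] once the temperature is absorbed into π and Q. Every update preserves π. Hence neither the total variation distance nor the relative entropy with respect to π ever increases.

**Algorithm** (parameters β and δ)

1) Start from any image x(0).
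2) In each sweep, visit the rows in increasing order, and each row from left to right. Flip the visited pixel
   - with probability 1 if Δ < 0,
   - with probability 1 − δ if Δ = 0,
   - with probability exp(−βΔ) if Δ > 0.

The Metropolis procedure is the case δ = 0. Besides this raster scan we consider two other orders. The *checkerboard scan* (h = 4) updates the two parity classes in turn. In the *random scan*, a sweep consists of L² updates at independent uniform pixels.

We write x(T) for the image after T sweeps. We write T(x) for the least number of sweeps that brings the law of the chain started at x within total variation distance 1/4 of π. Throughout, L exceeds an absolute constant, and C and c are positive absolute constants that may change from line to line.

## III. Proof of Convergence

**Theorem 3.1:** Let h = 4 and 0 < δ ≤ 1/2, and put

$$\lambda=\log(L/\delta),\qquad K=(\delta L^2+1/\delta)\,\lambda .$$

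There is an absolute constant C₀ ≥ 1 with the following property. If exp(2β) ≥ C₀K and T ≥ C₀K log L, then from every initial image the algorithm, with raster or checkerboard scan, satisfies

$$P\big(x(T)\ne x^*\big)\le C_0\,(L^2e^{-4\beta}+L^{-6}). \tag{2}$$

In particular, if δ = 1/L and exp(2β) ≥ 4C₀L log L, then maxₓ T(x) = O(L log² L).

*Proof:* There are three steps, and one inequality is postponed to Lemmas 3.2 and 3.3. Note that δL² + 1/δ ≥ 2L.

*Step 1: reduction to the checkerboard scan.* Give the jth visit of the raster scan to v the date 2j + v₁ + v₂. Visits to neighboring pixels occur in the order of their dates, and updates at distinct non-neighboring pixels commute. So we may perform all visits in the order of their dates. Each date from 2L + 2 to 2T + 2 is then a complete update of one parity class.

Suppose that these complete updates lead to x\* with probability at least 1 − ε from every image. Starting from π shows that π gives mass at least 1 − ε to x\*. The law after the complete updates is therefore within ε of π, and the remaining visits do not increase this distance. Hence P(x(T) ≠ x\*) ≤ 2ε. The same argument derives the last assertion of the theorem from (2).

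It remains to treat the checkerboard chain X₀, X₁, …. Its step t updates the parity class Vₜ ⊂ ℤ², the two classes alternating.

*Step 2: comparison with zero temperature.* Attach to each pixel and step an independent coin that decides whether a tie is refused. Let Gₜ be step t performed with these coins at β = ∞. A pixel outside Λ has k ≤ 1, so Gₜ can be regarded as acting on all of Vₜ.

Consider any random images Y₀, Y₁, … such that the coins of step t are independent of Yₜ₋₁. Let uₜ = E H(Yₜ), and let bₜ be the expected number of pixels where Yₜ differs from Gₜ(Yₜ₋₁). Lemma 3.3 will show that for every N ≥ 1,

$$\sum_{t=0}^{N-1}u_t\le C_1KU+C_1NL^{-6},\qquad U:=u_0+\sum_{t=1}^N b_t . \tag{3}$$

Put γ = exp(−2β). Call a flip with k = 0 a *spot*. We obtain Yₜ from Xₜ by reversing the pixels where a spot occurred at step t or t − 1. Then

$$P(X_t\ne x^*)\le u_t+L^2\gamma^2,\qquad E\,H(X_t)\le u_t+4L^2\gamma^2 . \tag{4}$$

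We now bound bₜ, reading negative times as 0. The images Yₜ and Gₜ(Yₜ₋₁) agree outside Vₜ. Fix v ∈ Vₜ, and consider the updates made at steps s ∈ {t − 2, t − 1, t} within ℓ¹ distance t − s of v. There are at most 14 of them, and they depend on Xₜ₋₃ only through the ball of radius 3 about v.

If none of these updates increases H, the two images agree at v. So, given Xₜ₋₃, they disagree at v with probability at most 14γ.

Suppose moreover that Xₜ₋₃ is constant on the ball. The first of these updates to increase H must then be a spot. If it is the only one, no other pixel among them flips, the spot is erased if its pixel is updated again, and both images have the constant color at v. A disagreement therefore needs a spot and a second uphill flip, which has probability at most Cγ³.

At most C·H(Xₜ₋₃) pixels have a nonconstant ball. Using (4), we obtain

$$b_t\le C_2(\gamma u_{t-3}+L^2\gamma^3). \tag{5}$$

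*Step 3: geometric decay.* Put Mₜ = max(uₜ, uₜ₋₁, uₜ₋₂), ρ = L²γ² and N = ⌈48C₁K⌉ + 2. For C₀ large we have 8C₂γN ≤ 1. Since uₜ ≤ uₜ₋₁ + 4bₜ, inequality (5) gives Mₜ ≤ (1 + 4C₂γ)Mₜ₋₁ + 4C₂γρ. Hence

$$M_{t+r}\le 2M_t+\rho\qquad(0\le r\le N). \tag{6}$$

Apply (3) to the sequence that starts at time s. By (5) and (6), U ≤ 2Mₛ + ρ. Therefore

$$\sum_{t=s+2}^{s+N-1}M_t\le 3C_1K(2M_s+\rho)+3C_1NL^{-6}.$$

One of these N − 2 terms is at most Mₛ/4 + C(ρ + L⁻⁶). By (6) again,

$$M_{s+N}\le \tfrac12M_s+C(\rho+L^{-6}).$$

As M₀ ≤ 4L², it follows that uₜ ≤ C(ρ + L⁻⁶) for all t ≥ CK log L. Now (4) gives (2). □

It remains to prove (3). Let nₖ(t) be the expected number of pixels of Vₜ that have exactly k disagreeing neighbors in Yₜ₋₁. A tie is a *corner* if its two disagreeing neighbors lie in perpendicular directions, and a *cross* otherwise. Let n_×(t) be the expected number of crosses in Vₜ, and put dₜ = n₃(t) + n₄(t).

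Each neighboring pair has exactly one pixel in Vₜ, so

$$u_{t-1}=n_1(t)+2n_2(t)+3n_3(t)+4n_4(t). \tag{7}$$

Also uₜ ≤ uₜ₋₁ − 2dₜ + 4bₜ, whence

$$\max_{t\le N}u_t\le4U,\qquad \sum_{t=1}^Nd_t\le 2U. \tag{8}$$

The first lemma controls all the remaining terms of (7) except the corners.

**Lemma 3.2:** For every sequence as in Step 2,

$$\sum_{t=1}^N\big(n_1(t)+n_\times(t)\big)\le C(L+\delta L^2)\,U .$$

*Proof:* Let e and e′ range over the four unit vectors, and let |·| be the Euclidean norm. For an image y define

$$W_t(y)=\sum_{v\in V_t}\sum_e \mathbf 1[y_v\ne y_{v+e}]\,\big(|v+e|^2-|v|^2\big),$$

$$I(y)=\sum_{v\in V_t}\sum_e \mathbf 1[y_v\ne y_{v+e}]\;|v+e/2|^2 .$$

Then Wₜ₋₁ = −Wₜ, while I does not depend on t.

Let y′ = Gₜ(y). For v ∈ Vₜ, let m be the sum of the unit vectors pointing to the neighbors that disagree with v in y. We have

$$W_t(y')-W_{t-1}(y)=W_t(y')+W_t(y)=\sum_{v\in V_t}w(v),$$

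where w(v) = 4 if v flips, and w(v) = 4v·m + 2k otherwise. A flip of v changes I by (4 − 2k)(|v|² + 1/4) − 2v·m.

Next put

$$z(v)=\sum_{\{e,e'\}:\ e\perp e'}\mathbf 1[y_{v+e}\ne y_{v+e'}]\,\big(|v+e+e'|^2-|v|^2\big).$$

The diagonal pair {v + e, v + e′} contributes opposite amounts to z(v) and z(v + e + e′). Hence z sums to zero over Vₜ, and we may replace w by w − z. The cases are as follows.

| Pixel | z | w − z | Change of I |
|---|---|---|---|
| k = 0 | 0 | 0 | 0 |
| k = 1 | 4v·m + 4 | −2 | 0 |
| cross, flipped or kept | 8 | −4 | 0 |
| corner, flipped | 4 | 0 | −2v·m |
| corner, kept | 4 | 4v·m | 0 |
| k = 3 | 4 − 4v·m | 4v·m | ≤ 0 |
| k = 4 | 0 | 4 | ≤ 0 |

For k = 3 the change of I equals −2|v + m/2|². Now let

$$F_t=W_t+\frac{2\delta}{1-\delta}\,I .$$

The expected contribution of a corner to the increment of F is

$$\delta\cdot4v\cdot m+(1-\delta)\frac{2\delta}{1-\delta}(-2v\cdot m)=0 .$$

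Changing one pixel changes Fₜ by at most C(L + δL²). Consequently

$$E F_t(Y_t)-EF_{t-1}(Y_{t-1})\le-2n_1(t)-4n_\times(t)+CLd_t+C(L+\delta L^2)b_t .$$

Sum over t, and use (8) together with |Fₜ| ≤ C(L + δL²)H. □

To control the corners, we show that an image made mostly of corners has a short description, whereas every tie produces entropy.

**Lemma 3.3:** Inequality (3) holds for every sequence as in Step 2.

*Proof:* Let S denote Shannon entropy, and put Sₜ = S(Yₜ). Consider a variable that takes at most four nonzero values and is nonzero with probability p. By the Gibbs inequality, its entropy is at most θp + log(1 + 4e^{−θ}) for every θ > 0. Take θ = 8λ. By subadditivity, a family f of such variables indexed by {0, …, L + 1}² satisfies

$$S(f)\le 8\lambda\,E\,\#\{v:f(v)\neq0\}+\varepsilon,\qquad \varepsilon:=16\,\delta L^{-6}. \tag{9}$$

*Upper bound on the entropy.* Let e₁, e₂ be the coordinate vectors, and define

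$$\Box y(v)=y_{v+e_1}+y_{v-e_1}-y_{v+e_2}-y_{v-e_2}.$$

This function takes values in {0, ±2, ±4} and vanishes outside {0, …, L + 1}². It determines y, since one can solve for y row by row, starting outside Λ. It is nonzero exactly at the crosses and at the pixels with k = 1 or 3. Let R(y) be the number of those pixels, so that R ≤ 2H.

Put rₜ = n₁(t) + n_×(t) + n₃(t). The map Gₜ does not alter □y on Vₜ. Hence, for 1 ≤ t < N,

$$E\,R(Y_t)\le r_{t+1}+r_t+4b_t .$$

For t = 0 and t = N we use R ≤ 2H. By (8), (9) and Lemma 3.2,

$$S_N\le C\lambda U+\varepsilon,\qquad\sum_{t=0}^{N-1}S_t\le C\lambda(L+\delta L^2)U+N\varepsilon . \tag{10}$$

*Production of entropy.* Let Y° be obtained from Yₜ₋₁ by flipping the pixels of Vₜ with k ≥ 3, and let Y′ = Gₜ(Yₜ₋₁). Applying (9) to the sets where the images differ gives

$$S_{t-1}\le S(Y^\circ)+8\lambda d_t+\varepsilon,\qquad S(Y')\le S_t+8\lambda b_t+\varepsilon . \tag{11}$$

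Let τ be the restriction of Yₜ₋₁ to the complement of Vₜ. It determines which pixels of Vₜ are ties. It also determines the colors of the other pixels of Vₜ in Y° and Y′, since these follow the majority of their neighbors. So Y° and Y′ are equivalent to (τ, η) and (τ, η′), where η and η′ list the colors of the ties.

Condition on τ, and suppose that there are j ties. Independently for each bit, we can generate η′ from η by substituting a fair bit with probability 2δ and reversing the bit otherwise. Let J be the set of reversed bits. For fixed J, the chain rule gives

$$S(\eta_J)\ge\sum_{i\in J}S(\eta_i\mid\eta_1,\dots,\eta_{i-1}).$$

Therefore S(η′) ≥ S(η′ | J) ≥ (1 − 2δ)S(η) + 2δj log 2, which is a weak form of the inequality of [20]. Averaging over τ and using (11), we get

$$S_t\ge(1-2\delta)S_{t-1}+2\delta\, n_2(t)\log2-8\lambda(d_t+b_t)-2\varepsilon .$$

Sum over t and divide by δ. By (8) and (10),

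$$\sum_{t=1}^Nn_2(t)\le C\Big(\frac{S_N+\lambda U+N\varepsilon}{\delta}+\sum_{t<N}S_t\Big)\le CKU+CNL^{-6}.$$

Together with (7), (8) and Lemma 3.2, this proves (3). □

## IV. Further Details About β, δ and the Scan

The probability of x\* under π is at most 1/(1 + L²e^{−4β}), which is at most 1/2 when β ≤ ½ log L. So for δ = 1/L, Theorem 3.1 covers all temperatures at which π concentrates on x\*, except for an interval of β of length ½ log log L + O(1).

The parameters need not be tuned to L. As in [10], we keep them constant during stages of geometrically increasing length.

**Corollary 4.1:** Let h = 4. For j = 1, 2, …, perform 2ʲ raster sweeps with

$$\beta_j=j,\qquad\delta_j=\min\{1/2,\ 4C_0\,j^22^{-j}\}.$$

From every initial image, x(T) converges almost surely to x\*. With probability at least 1 − C/L², we have x(T) = x\* for all T ≥ CL log² L.

*Proof:* Let j₀ be the least j ≥ 3 with δⱼ ≤ 1/L. Then L ≤ 2^{j₀} ≤ CL log² L. For j ≥ j₀ we have δⱼL² ≤ 1/δⱼ, log L ≤ j and λ ≤ 2j. Hence

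$$C_0K\log L\le 4C_0j^2/\delta_j=2^j\le e^{2\beta_j}.$$

By Theorem 3.1, whatever the past, stage j ends at x\* except with probability at most C₀(L²e^{−4j} + L⁻⁶) ≤ C/L². Almost surely, then, infinitely many stages end at x\*.

A departure from x\* occurs during stage j with probability at most 2ʲL²e^{−4j}. The sum of these probabilities over j > j₀ is at most C/L². This proves the second assertion, and the Borel–Cantelli lemma gives the first. □

We next check that both the fixed order and the small value of δ are needed. For the random-scan Gibbs sampler with h = 4 and β ≥ C log L, the sharper bound cL² is known [3]. The argument below is an application of the entropy speed limit [18]. We include it to make the comparison valid for every Q.

**Theorem 4.2:** Let h = 4 or 8 and exp(2β) ≥ L log L. Let x have at least L²/2 black pixels and H(x) ≤ 12L, as does the black square. For every reversible rule:

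1) with the random scan, T(x) ≥ cL²/log L;
2) with the raster or checkerboard scan, if every tie is accepted with probability at most 1 − δ, then T(x) ≥ cδL²/log L − L.

*Proof:* Put T = T(x). We may assume that T ≤ c′L² for a small constant c′.

The cost for h = 8 is at least the cost for h = 4. So in both cases the Peierls decomposition into contours gives

$$\log Z(\theta)\le CL^2\sum_{\ell\ge4}(3e^{-\theta})^\ell\le CL^2e^{-4\theta}\qquad(\theta\ge2).$$

Thus π gives mass 1 − o(1) to x\*, and log Z(β/2) ≤ CL.

If β > 3 log L, change the uphill probabilities so that (1) holds at 3 log L. They are at most L⁻⁶ before and after the change, so the two chains can be coupled to agree for T sweeps with probability 1 − o(1). We may therefore assume that β ≤ 3 log L, and that the distance to π after T sweeps is at most 1/4 + o(1).

Let D be the relative entropy of the current law with respect to π. It is nonincreasing, and initially at most 13βL. We have D = βE H − S + log Z(β), while the Gibbs inequality gives S ≤ (β/2)E H + log Z(β/2). Hence E H ≤ CL at all times.

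Consider case 2). For the raster scan, give the jth visit to v the date 4j + v₁ + 2v₂. As in Theorem 3.1, the T sweeps become at most 4T + 3L steps, each updating pairwise non-neighboring pixels. The checkerboard scan already has this form.

In one step the expected number of ties is at most CL. The expected number of uphill flips is at most e^{−2β}E H + L²e^{−4β} ≤ C. Each downhill flip lowers H, so the expected total number of flips other than ties is at most C(T + L). The expected black area falls by at least L²/5. The ties must therefore account for a fall of at least L²/6.

Consider an update at v and a pair {y, yᵛ} of equal cost, with current probabilities p and q and acceptance probability ξ. This pair changes the expected area by at most ξ|p − q|. Its contribution to D is a function of p + q plus

$$g=p\log\frac{2p}{p+q}+q\log\frac{2q}{p+q}\ \ge\ \frac{(p-q)^2}{2(p+q)} .$$

The update preserves p + q and multiplies p − q by 1 − 2ξ. By convexity, g decreases by at least

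$$2\min(\xi,1-\xi)\,g\ \ge\ \delta\,\xi^2(p-q)^2/(p+q).$$

Pairs of unequal cost do not increase D, by the log-sum inequality. Summing over all updates and all pairs of equal cost, the Cauchy–Schwarz inequality gives

$$\Big(\frac{L^2}{6}\Big)^2\le\Big(\sum(p+q)\Big)\frac{13\beta L}{\delta}\le \frac{C(T+L)L^2\log L}{\delta}.$$

This proves 2).

For 1), update each pixel at rate 1 in continuous time. By time 2T, at least TL² updates have occurred with probability 1 − o(1), so the distance to π is at most 1/4 + o(1). A pair of equal cost changes the expected area at rate at most ξ|p − q|. It lowers D at rate ξ(p − q) log(p/q) ≥ ξ²(p − q)²/(p + q). The preceding computation applies with δ replaced by 1. □

For the algorithm with checkerboard scan, at the temperatures of Theorem 4.2, no value of δ gives a worst-case time below L/5. Indeed, the center is not influenced by the boundary during L/5 sweeps. By color symmetry, if the chain starts from the black square, the center is then still black with probability 1 − o(1).

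## V. Application to the Metropolis Procedure

Theorem 3.1 says nothing for δ = 0, and the identity of Lemma 3.2 is specific to h = 4. A combinatorial argument covers the unmodified procedure for both neighborhoods, in terms of the initial perimeter. On a staircase interface that rises to the right, a sweep acts as the operation called rowmotion [19] and removes one outer corner. We show that for a general image every additional outer corner is paid for by a loss of perimeter.

**Theorem 5.1:** Let h = 4 or 8, β = ∞ and δ = 0. The raster scan reaches x\* from every image x in at most 2H(x) sweeps.

*Proof:* We identify an image with its set of black pixels. Put a = (1, 0). Put b = (0, 1) if h = 4, and b = (−1, 1) if h = 8. The neighbors of v that are visited after v form the set v + N⁺, where

$$N^+=\{a,b\}\quad(h=4),\qquad N^+=\{a,\ b,\ a+b,\ 2a+b\}\quad(h=8).$$

Write v ≼ w if w − v has nonnegative coordinates in the basis (a, b). Neighbors are always comparable, so every visiting order compatible with ≼ produces the same sweep. For a finite set A, let μ(A) be the number of its minimal elements.

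Let one sweep transform X into X′. Let A′ be a nonempty union of connected components of X′, for the h-neighbor relation. Let A be the union of the components of X that meet A′ + ({0} ∪ N⁺). We shall prove that A is nonempty and that

$$\mu(A')+\tfrac32H(A')\le\mu(A)+\tfrac32H(A)-1 . \tag{12}$$

This suffices. If the image is nonempty after T sweeps, apply (12) backwards T times. We reach a union A of components of x with T < μ(A) + (3/2)H(A). Every minimal element has at least two white neighbors, so μ(A) ≤ H(A)/2. Also H(A) ≤ H(x). Hence T < 2H(x).

*Step 1: the minimal elements of A′.* Let v be minimal in A′. Its earlier neighbors are white in X′, so at most h/2 neighbors are black when v is visited. Had v been black, it would have turned white. Thus it was white, and it flipped because all its later neighbors were black:

$$v\notin X,\qquad v+N^+\subset A .$$

In particular A is nonempty.

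Call v *covered* if w ≼ v for some w ∈ A. If v is not covered, it lies outside the staircase region A + ℕa + ℕb, while v + a and v + b lie inside it. There are exactly μ(A) − 1 such points, one between each two consecutive minimal elements of A. So it is enough to show that at most (3/2)(H(A) − H(A′)) minimal elements of A′ are covered.

*Step 2: a comparison of perimeters.* Let D be the set of points that are strictly smaller, for ≼, than some minimal element of A′. It is disjoint from A′, and we may arrange the sweep so that the pixels of D are visited first. During the sweep, let B consist of the visited pixels of A′ and the unvisited pixels of A. Then B is contained in the current black set. We claim that the visit of a pixel v never increases H(B).

- If v ∈ A′, then B agrees with the current black set on v and its neighbors, before and after the visit. So H(B) changes as the true cost does.
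- If v ∈ A and v ∉ X′, then v is removed from B. It has just turned white, so at most h/2 of its neighbors are in B.
- If v ∈ A and v ∈ X′ \ A′, then v is removed from B. No neighbor of v is in A′, so again at most h/2 are in B.
- In all other cases B does not change.

When D has been visited, B = A \ D. At the end of the sweep, B = A′. Hence H(A′) ≤ H(A \ D).

Each lattice line enters a finite set as often as it leaves it. So H(B) is twice the number of pairs (w, n) with w ∈ B, n ∈ N⁺ and w + n ∉ B. Moreover, w ∉ D implies w + n ∉ D. It follows that

$$H(A)-H(A')\ge H(A)-H(A\setminus D)\ge2\,\#P, \tag{13}$$

where P is the set of w ∈ A ∩ D with w + a ∉ A or w + b ∉ A.

*Step 3: the covered elements.* Let v be covered, and take w ∈ A with w ≼ v. The component of w contains a point of A′ + ({0} ∪ N⁺). That point lies outside the quadrant {u : u ≼ v}, because v is minimal in A′ and v ∉ X. So some path in A leaves this quadrant.

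Consider the last point of the path before it first leaves. It belongs to the set Γᵥ of points u ≼ v for which v − u has a-coordinate at most 1 or b-coordinate 0. Go from that point to v by steps a and b. This route stays in Γᵥ, starts in A and ends outside A. It therefore contains a point of P.

Distinct minimal elements of A′ have distinct a-coordinates and distinct b-coordinates. So a point belongs to at most three of the sets Γᵥ, and at most 3·#P minimal elements are covered. With (13), this proves (12). □

**Corollary 5.2:** Let h = 4 or 8 and β ≥ 2 log L. Let x have at least L²/2 black pixels and H(x) ≤ 12L, as does the inscribed disc. Then the Metropolis procedure has T(x) ≤ 24L with the raster scan, and T(x) ≥ cL²/log L with the random scan.

*Proof:* An uphill flip occurs during 24L sweeps with probability at most 24L³e^{−2β} ≤ 24/L, and π gives mass 1 − o(1) to x\*. Apply Theorems 5.1 and 4.2. □

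For images whose perimeter is of order L², Theorem 5.1 gives only O(L²) sweeps. We do not know whether the nearly linear worst-case bound of Theorem 3.1 extends to δ = 0 or to h = 8.
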